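# Sharp bounds for additive box-based absolute-value preconditioners on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a rectangle, the absolute value of a constant-coefficient complex-shifted Laplacian can be inverted by sine transforms. Lin, Li and Hon suggested carrying this preconditioner to irregular domains by domain decomposition. We determine how well additive decompositions into inscribed axis-parallel boxes can do. Let the shift be $-k^2+\mathrm i\beta$, with $k$ large and $k\le\beta\le k^2$, and let the coefficient be $1$. On every smooth bounded domain of dimension at least two, and on all sufficiently fine grids, the best constant of spectral equivalence with the absolute value has order
$$\max\{k\beta^{-1/2},\,k^{5/3}\beta^{-1}\}.$$
The lower bound allows arbitrary overlap, arbitrary positive semidefinite local solvers, a solver on a thin boundary layer, and a small coarse space. The upper bound uses only sine transforms, costs $O(M\log M)$ per application for $M$ unknowns, and also holds for Lipschitz coefficients. For sine-transform solvers on a fixed decomposition of bounded overlap, the lower bound extends to the condition number of the preconditioned system itself, up to a logarithm and for most wavenumbers.

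## 1 Introduction

This paper concerns the system
$$Az=b,\qquad A=H+\mathrm i\beta I,\qquad H=K-k^2I,\qquad 0<\beta\le k^2. \tag{1}$$
Here $K$ discretizes $-\nabla\cdot(a\nabla)$ with Dirichlet conditions on a bounded domain $\Omega\subset\mathbb R^n$, $n\ge2$. The coefficient $a$ is Lipschitz on $\mathbb R^n$ and lies between two positive constants. The unknowns live on the $M$ points of $\Omega_h=\Omega\cap h\mathbb Z^n$ and are extended by zero, and
$$Ku(x)=h^{-2}\sum_{x'\in h\mathbb Z^n,\ |x'-x|=h}a\big(\tfrac{x+x'}2\big)\big(u(x)-u(x')\big).$$

Such systems arise in shifted Laplace preconditioning of the Helmholtz equation [4], where the size of $\beta$ matters. For impedance problems, a small multiple of $k$ gives a good approximation of the undamped problem [6], whereas standard multigrid needs $\beta$ of order $k^2$ [2]. Classical additive Schwarz methods have wavenumber-independent bounds for $\beta$ of order $k^2$ [7]. Smaller absorption has been treated with local impedance problems [8] and with large coarse spaces [5]. These methods use GMRES and solve general local problems. Stolk [11] preconditions by diagonal scaling in a frame adapted to the operator.

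To use MINRES, one writes (1) in real form and takes a symmetric positive definite (SPD) preconditioner:
$$\mathcal A\begin{bmatrix}\operatorname{Re}z\\ \operatorname{Im}z\end{bmatrix}=\begin{bmatrix}\operatorname{Im}b\\ \operatorname{Re}b\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}\beta I&H\\H&-\beta I\end{bmatrix},\qquad \mathcal P^{-1}=\begin{bmatrix}Q&\\&Q\end{bmatrix}.$$
Put $|A|=(H^2+\beta^2I)^{1/2}$. Let $\kappa(Q)$ be the ratio of the largest to the smallest modulus of an eigenvalue of $\mathcal P^{-1}\mathcal A$, and let
$$\kappa_{\rm abs}(Q)=\lambda_{\max}(Q|A|)/\lambda_{\min}(Q|A|).$$
Vecharynski and Knyazev [13, Definition 2.2] define absolute-value preconditioners by requiring this second ratio to be small.

On a rectangle with constant $a$, Lin, Li and Hon [9] apply $Q=|A|^{-1}$ by sine transforms, so that $\kappa_{\rm abs}=1$. For variable $a$ they average the coefficient and bound $\kappa_{\rm abs}$ when $\beta>k^2-O(1)$. They leave irregular domains to future work, proposing to decompose most of the domain into pieces on which their preconditioner applies.

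We study the additive form of that proposal. Let $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$ and
$$\delta=\min\{\beta^{-1/2},k^{-2/3}\},\qquad \Gamma=\frac{k}{\beta\delta}=\max\Big\{\frac k{\sqrt\beta},\frac{k^{5/3}}\beta\Big\}.$$
A *box* is the set of grid points in a product of $n$ intervals. A matrix is *supported* in a set if its rows and columns outside that set vanish. A *box preconditioner* is an SPD matrix
$$Q=\sum_jQ_j+Q_{\rm b}+Q_{\rm c} \tag{2}$$
whose terms are real symmetric positive semidefinite and satisfy three conditions:

- each $Q_j$ is supported in a box $B_j\subset\Omega_h$;
- the boundary solver $Q_{\rm b}$ is supported in $\{d\le\delta\}$;
- the coarse solver $Q_{\rm c}$ has rank at most $\beta^{n/2}/k$.

The number, sizes, aspect ratios and overlap of the boxes are unrestricted.

There are two main contributions. Both concern smooth $\Omega$, large $k$ and sufficiently small $h$.

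First, for $a\equiv1$ and $k\le\beta\le k^2$, every box preconditioner has $\kappa_{\rm abs}\ge c\Gamma$ (Theorem 1). The obstruction is a wave gliding along the boundary, which each box meets only in a small corner. Theorem 2 gives a corresponding bound on $\kappa$ for a narrower class and most wavenumbers.

Second, for Lipschitz $a$ we construct a box preconditioner with $Q_{\rm b}=Q_{\rm c}=0$ and $\kappa\le\kappa_{\rm abs}\le C\Gamma$ (Theorem 3). Thus the order $\Gamma$ is exact. At $\beta=k$ it is $k^{2/3}$, compared with the bound $O(k)$ for the classical SPD choice $(K+k^2I)^{-1}$. We know of no earlier wavenumber-explicit lower bound for the class (2).

Several of the tools are classical: the Airy ansatz for whispering gallery waves [1], Whitney covers, and the stable splitting argument of Schwarz theory [12]. The boundary scale $k^{-2/3}$ is familiar from eigenfunction estimates [10].

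Section 2 contains the analysis, Section 3 gives two examples, and Section 4 concludes.

## 2 Theoretical results

Except in Proposition 1, $\partial\Omega$ is of class $C^\infty$. Constants in $\lesssim$ and $\asymp$ depend only on $\Omega$ and $a$, and $k\ge k_0(\Omega,a)$ throughout. "For small $h$" means for $h\le h_0$, where $h_0\le1/k$ may depend on $\Omega,a,k,\beta$, but not on the preconditioner.

We write $\langle u,v\rangle=h^n\sum u\bar v$, $\|u\|_S$ for the norm over a set $S$, and $\nabla_h$ for the forward difference gradient on $h\mathbb Z^n$. The eigenvalue moduli of $\mathcal P^{-1}\mathcal A$ are the singular values of $Q^{1/2}AQ^{1/2}$.

**Lemma 1** ([13, Corollary 2.4] and [3]). *For SPD $Q$ we have $\kappa(Q)\le\kappa_{\rm abs}(Q)$. After $m$ steps, preconditioned MINRES has multiplied the $\mathcal P^{-1}$-norm of the residual by at most $2\big(\frac{\kappa(Q)-1}{\kappa(Q)+1}\big)^{\lfloor m/2\rfloor}$.*

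**Lemma 2.** *For small $h$, every $u$ supported in $\Omega_h$ satisfies $\|u/(d+h)\|\lesssim\|\nabla_hu\|$.*

*Proof.* From each $x\in\Omega_h$, some coordinate direction reaches a grid point outside $\Omega$ within distance $C(d(x)+h)$. Near the boundary, take a direction in which the outward normal has component at least $n^{-1/2}$. Elsewhere, any direction works. Now apply Hardy's inequality
$$\sum_{m\ge1}|u_m|^2/m^2\le4\sum_{m\ge1}|u_m-u_{m-1}|^2,\qquad u_0=0,$$
from both ends of every maximal run of points of $\Omega_h$ on a grid line. ∎

### 2.1 Waves gliding along the boundary

In Sections 2.1 and 2.2, $a\equiv1$ and $k\le\beta\le k^2$. The definition of $\delta$ then gives
$$k\delta\ge1,\qquad \beta\delta^2\le1,\qquad \beta k\delta^3\ge1. \tag{3}$$

At a boundary point farthest from the origin, the second fundamental form $\mathrm{II}$ is positive definite, so the Gauss map is a local diffeomorphism. Hence there is $y_0\in\partial\Omega$ at which $\mathrm{II}>0$ and no component of the normal vanishes.

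Near $y_0$, describe a point by its nearest boundary point $y$ and its depth $d$. On the boundary use semigeodesic coordinates $y=(s,t)\in\mathbb R\times\mathbb R^{n-2}$ centred at $y_0$. Then
$$\nabla s\cdot\nabla=\partial_s+O(d)\nabla_y,\qquad |\nabla s|^2=1+\omega(y)^3d+O(d^2), \tag{4}$$
where $\omega^3=2\,\mathrm{II}(\partial_s,\partial_s)>0$. Fix a small axis-parallel cube $\mathcal C$ about $y_0$ on which these coordinates are smooth and every partial derivative of the signed distance has modulus at least $c>0$.

**Lemma 3.** *If $B\subset\Omega_h$ is a box, then $B\cap\mathcal C\cap\{d\le2\delta\}$ has diameter at most $4\delta/c$.*

*Proof.* After reflecting coordinates, all those partial derivatives are at least $c$. Let $x,x'$ be in the set, and let $x''$ be their coordinatewise minimum. Then $x''\in B\cap\mathcal C$, so
$$0<d(x'')\le d(x)-c|x-x''|_1.$$
Thus $|x-x''|_1\le2\delta/c$, and the same holds for $x'$. ∎

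On such a set, $s$ therefore ranges over an interval of length at most $\ell=C_0\delta$. Fix a smooth real function $\sigma$ with $\sigma=1$ on $[0,3]$ and $\sigma(\cdot+4)=-\sigma$. It has a bounded primitive $S$. For $p=0,1$ put
$$\sigma_p=\sigma(s/\ell-2p),\qquad S_p=S(s/\ell-2p).$$
Every unit interval lies in $[0,3]+2m$ for some integer $m$. This gives the following property.

**(P)** For each box $B\subset\Omega_h$ there is $p\in\{0,1\}$ such that, on $B\cap\mathcal C\cap\{d\le2\delta\}$, we have $\sigma_p\equiv\pm1$ and $\ell S_p=\pm s+\text{const}$.

We next construct nearly resonant vectors that become far from resonant when multiplied by $\sigma_p$. Write $A_\tau=K-(k+\tau)^2I+\mathrm i\beta I$.

**Lemma 4.** *There are a complex Hilbert space $X$ of finite dimension $N\ge2\beta^{n/2}/k$ and a linear map $\phi\mapsto f$ from $X$ to smooth functions supported in $\mathcal C\cap\{\delta<d<2\delta\}$ with the following properties. For small $h$, all unit $\phi\in X$ and all $0\le\tau\le1/\delta$:*

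1. *$\|f\|\lesssim1$;*
2. *$\|A_\tau^{-1}f_\tau\|\gtrsim1/\beta$, where $f_\tau=e^{\mathrm i\tau s}f$;*
3. *$\langle|A|^{-1}\sigma_pf,\sigma_pf\rangle\lesssim\delta/k$ for $p=0,1$.*

*Proof.* **Construction.** Take a small fixed cube in the coordinates $(s,t)$. Divide its $s$-side into $2\lceil\beta/k\rceil$ equal parts and each other side into $\lceil\sqrt\beta\rceil$ equal parts. Put a rescaled copy of a fixed bump in each cell, and let $X\subset L^2(ds\,dt)$ be their span. The supports are disjoint, so every unit $\phi\in X$ satisfies
$$\|\partial_s\phi\|\lesssim\beta/k,\qquad\|\nabla_y\phi\|\lesssim\sqrt\beta,\qquad\|\nabla_y^2\phi\|\lesssim\beta. \tag{5}$$

Fix a nonzero $\eta\in C_c^\infty(1,2)$ with $\eta\ge0$. Fix also a cutoff $\zeta(d)$ that equals $1$ near $0$ and keeps the supports below inside $\mathcal C$. With $z=d/\delta$, define
$$v=e^{\mathrm i\Phi(y)}W,\qquad W=\delta^{-1/2}\phi(y)F(y,z)\zeta(d),\qquad f=\eta(z)v,$$
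where $\Phi$ and $F$ are as follows.

- If $\beta\ge k^{4/3}$, take $\Phi=ks$ and $F=\eta(z)$.
- If $\beta<k^{4/3}$, take $\Phi=ks+k^{1/3}\Psi(y)$ and $F=\operatorname{Ai}(\omega z-z_0)$. Here $-z_0$ is the largest zero of $\operatorname{Ai}$, and $\Psi$ is a fixed smooth solution of $2\partial_s\Psi=-z_0\omega^2$.

In both cases $v$ vanishes on $\partial\Omega$, and $F$ and its derivatives decay rapidly in $z$. Terms containing derivatives of $\zeta$ are therefore smaller than any power of $1/k$.

**Continuous estimates.** In this step norms are in $L^2(\Omega)$, and $\mathcal H=-\Delta-k^2$. Directly from the definitions,
$$\|v\|\lesssim1,\qquad\|d\,v\|\lesssim\delta,\qquad\|\partial_dv\|\lesssim\delta^{-1},\qquad\langle f,v\rangle\gtrsim1.$$
We claim that
$$\|\mathcal Hv\|\lesssim\beta,\qquad\|(\nabla s\cdot\nabla-\mathrm ik)v\|\lesssim\beta\delta. \tag{6}$$

For the first estimate, write
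$$e^{-\mathrm i\Phi}\mathcal Hv=(|\nabla\Phi|^2-k^2-\partial_d^2)W-2\mathrm i\nabla\Phi\cdot\nabla W-\mathrm i(\Delta\Phi)W-(\Delta-\partial_d^2)W.$$
If $\beta\ge k^{4/3}$, the first term has norm $O(k^2\delta+\delta^{-2})=O(\beta)$. Otherwise (4) gives
$$|\nabla\Phi|^2-k^2=k^{4/3}\omega^2(\omega z-z_0)+O\big(k^{2/3}(1+z^2)\big).$$
Airy's equation cancels the leading part against $\partial_d^2$, leaving norm $O(k^{2/3})$.

In both cases
$$\nabla\Phi\cdot\nabla W=k\partial_sW+O\big(k\delta(1+z)|\nabla_yW|\big),$$
which has norm $O(\beta)$ by (3) and (5). Also $\Delta\Phi=O(k)$. The operator $\Delta-\partial_d^2$ contains only $\partial_d$, $\nabla_y$ and $\nabla_y^2$, so the last term has norm $O(\delta^{-1}+\beta)=O(\beta)$.

For the second estimate, note that $\nabla s\cdot\nabla\Phi-k=O(k\delta(1+z))$ and $\|\nabla s\cdot\nabla W\|\lesssim\beta/k$. Both $k\delta$ and $\beta/k$ are at most $\beta\delta$. This proves (6).

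For $v_\tau=e^{\mathrm i\tau s}v$ we have
$$e^{-\mathrm i\tau s}\big(-\Delta-(k+\tau)^2\big)v_\tau=\mathcal Hv-2\mathrm i\tau(\nabla s\cdot\nabla-\mathrm ik)v+\tau^2(|\nabla s|^2-1)v-\mathrm i\tau(\Delta s)v.$$
Since $\tau\le1/\delta\le\beta$, it follows that
$$\|(-\Delta-(k+\tau)^2)v_\tau\|\lesssim\beta. \tag{7}$$

Multiplying $v$ by $\eta(z)$ and using (3) and (6) gives
$$\|\mathcal Hf\|\lesssim\delta^{-2},\qquad \|(\nabla s\cdot\nabla-\mathrm ik)f\|\lesssim\delta^{-1}.$$
Set $g_p=\frac{\mathrm i\ell}{2k}S_pf$. Then
$$\mathcal Hg_p=-\frac{\mathrm i}k\sigma_p\nabla s\cdot\nabla f+\frac{\mathrm i\ell}{2k}\big(S_p\mathcal Hf-(\Delta S_p)f\big),$$
and consequently
$$\|g_p\|\lesssim\delta/k,\qquad\|\mathcal Hg_p-\sigma_pf\|\lesssim(k\delta)^{-1}. \tag{8}$$

**Passage to the grid.** Fix $k,\beta$ and let $h\to0$. As $\phi$ and $\tau$ vary, the functions above form a bounded family in $C^4(\overline\Omega)$, so the limits below are uniform. The functions $f$ and $g_p$ have compact support in $\Omega$. Hence assertion 1 and (8) hold in grid norms, with $H$ in place of $\mathcal H$. In particular $\|Hg_p\|\lesssim1$.

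Using $H^2|A|^{-1}\preceq|H|$, $|A|\succeq\beta I$ and (3), we obtain
$$\langle|A|^{-1}\sigma_pf,\sigma_pf\rangle\le2\|Hg_p\|\|g_p\|+\frac2\beta\|Hg_p-\sigma_pf\|^2\lesssim\frac\delta k+\frac1{\beta k^2\delta^2}\lesssim\frac\delta k. \tag{9}$$
This is assertion 3.

A smooth extension of $v_\tau$ is $O_k(h)$ at the exterior neighbours of $\Omega_h$. By (7), we can therefore write $A_\tau^*v_\tau=R_1+R_2$. Here $\|R_1\|\lesssim\beta$, while $R_2$ is $O_k(h^{-1})$ and is supported on the $O(h^{1-n})$ points with $d\le h$. Thus $\|R_2\|=O_k(h^{-1/2})$.

Let $w=A_\tau^{-1}f_\tau$. The quantity $\|\nabla_hw\|^2=\operatorname{Re}\langle f_\tau,w\rangle+(k+\tau)^2\|w\|^2$ is bounded independently of $h$. Lemma 2 then gives $\|w\|_{\{d\le h\}}=O_k(h)$. Hence
$$1\lesssim\langle f_\tau,v_\tau\rangle=\langle w,R_1+R_2\rangle\le C\beta\|w\|+O_k(h^{1/2}),$$
which proves assertion 2. ∎

### 2.2 Lower bounds for box preconditioners

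**Theorem 1.** *Let $a\equiv1$ and $k\le\beta\le k^2$. For small $h$, every box preconditioner satisfies $\kappa_{\rm abs}(Q)\gtrsim\Gamma$.*

*Proof.* Since $N>\operatorname{rank}Q_{\rm c}$, there is a unit $\phi\in X$ with $Q_{\rm c}f=0$. The support of $f$ gives $Q_{\rm b}f=0$.

By (P), for each $j$ there is $p$ with $\langle Q_jf,f\rangle=\langle Q_j\sigma_pf,\sigma_pf\rangle$. All terms of (2) are positive semidefinite, so
$$\langle Qf,f\rangle\le\sum_{p=0,1}\langle Q\sigma_pf,\sigma_pf\rangle. \tag{10}$$
By Lemma 4, the right side is at most $C\lambda_{\max}(Q|A|)\,\delta/k$. The left side is at least $\lambda_{\min}(Q|A|)\langle|A|^{-1}f,f\rangle$, and
$$\langle|A|^{-1}f,f\rangle\ge\beta\|A^{-1}f\|^2\gtrsim1/\beta.$$
Hence $\kappa_{\rm abs}(Q)\gtrsim k/(\beta\delta)$. ∎

A lower bound on $\kappa_{\rm abs}$ does not by itself bound $\kappa$. For that we fix the local transforms and leave their multipliers free. Let $\{\psi_m\}$ be a finite family of real unit vectors, each supported in a box contained in $\Omega_h$, such that
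$$\sum_m|\langle u,\psi_m\rangle|^2\le\Lambda\|u\|^2\quad\text{for all }u. \tag{11}$$
For example, the sine bases of any boxes that cover each point at most $\Lambda$ times satisfy (11).

**Theorem 2.** *Let $a\equiv1$, $k\le\beta\le k^2$ and $0<\vartheta<1$, and let $h$ be small. For every such family there is a set $\mathcal T\subset[0,1/\delta]$ of measure at least $(1-\vartheta)/\delta$ with the following property. For $\tau\in\mathcal T$, every SPD matrix*
$$Q=\sum_mq_m\langle\cdot,\psi_m\rangle\psi_m+Q_{\rm b}+Q_{\rm c},\qquad q_m\ge0,$$
*with $Q_{\rm b},Q_{\rm c}$ as in (2), satisfies*
$$\kappa(Q)\gtrsim\frac{\vartheta\,\Gamma}{\Lambda\log(2+\Gamma)}$$
*as a preconditioner for $A_\tau$. The $q_m$, $Q_{\rm b}$ and $Q_{\rm c}$ may depend on $\tau$.*

*Proof.* Put $\nu_m=\langle K\psi_m,\psi_m\rangle$, and define a quadratic form on $X$ by
$$G_\tau(\phi)=\sum_m\frac{|\langle f_\tau,\psi_m\rangle|^2}{|\nu_m-(k+\tau)^2+\mathrm i\beta|}.$$
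We first show that its trace is small for most $\tau$.

By (P), $|\langle f_\tau,\psi_m\rangle|=|\langle e^{\pm\mathrm i\tau\ell S_p}f,\psi_m\rangle|$ for some $p$ and some sign. Since $\tau\ell\le C_0$, expanding the exponential gives
$$\sup_\tau|\langle f_\tau,\psi_m\rangle|\le\sum_{p=0,1}\sum_{l\ge0}\frac{C_0^l}{l!}|\langle S_p^lf,\psi_m\rangle|.$$
For unit $\phi$, Minkowski's inequality and (11) yield $\sum_m\sup_\tau|\langle f_\tau,\psi_m\rangle|^2\lesssim\Lambda$.

The variable $(k+\tau)^2$ has derivative at least $2k$ and ranges over an interval of length at most $3k/\delta=3\beta\Gamma$. Hence, for every real $\nu$,
$$\delta\int_0^{1/\delta}\frac{d\tau}{|\nu-(k+\tau)^2+\mathrm i\beta|}\lesssim\frac\delta k\log(2+\Gamma).$$
Sum over an orthonormal basis of $X$ and apply Markov's inequality. This gives a set $\mathcal T$ of the stated measure on which
$$N^{-1}\operatorname{tr}G_\tau\lesssim\frac{\Lambda\delta}{\vartheta k}\log(2+\Gamma). \tag{12}$$

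Fix $\tau\in\mathcal T$, and scale $Q$ so that $\|Q^{1/2}A_\tau Q^{1/2}\|=1$. Each rank-one term is dominated by $Q$, so
$$q_m|\langle A_\tau\psi_m,\psi_m\rangle|\le q_m\|Q^{-1/2}\psi_m\|^2\le1.$$
The subspace $\{\phi:Q_{\rm c}f_\tau=0\}$ has dimension at least $N/2$. It therefore contains a unit $\phi$ with
$$\langle Qf_\tau,f_\tau\rangle\le G_\tau(\phi)\le2N^{-1}\operatorname{tr}G_\tau.$$
On the other hand, $\kappa(Q)=\|Q^{-1/2}A_\tau^{-1}Q^{-1/2}\|$, so Lemma 4 gives
$$\kappa(Q)\langle Qf_\tau,f_\tau\rangle\ge|\operatorname{Im}\langle A_\tau^{-1}f_\tau,f_\tau\rangle|=\beta\|A_\tau^{-1}f_\tau\|^2\gtrsim1/\beta.$$
Combining these estimates with (12) finishes the proof. ∎

The square-root part of Theorem 1 needs neither curvature nor a very fine grid.

**Proposition 1.** *Suppose only that $\Omega$ is a smooth domain near one boundary point $y_0$, and that no component of the normal vanishes there. Let $a\equiv1$ and $k^{4/3}\le\beta\le k^2$. For every $h\le1/k$, every box preconditioner with $Q_{\rm c}=0$ satisfies $\kappa_{\rm abs}(Q)\gtrsim k/\sqrt\beta$.*

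*Proof.* Here $k/\sqrt\beta=k\delta$. Since $\kappa_{\rm abs}\ge1$, we may assume that $k\delta$ exceeds a large constant. Then $h/\delta$ is small.

Take Cartesian coordinates $(s,t,x_\perp)$ at $y_0$, with $x_\perp$ along the inward normal. Lemma 3 and (P) hold with this $s$. Let $W$ be a fixed bump of height one, rescaled to
$$|s|\le c_1k\delta^2,\qquad|t|\le\delta,\qquad|x_\perp-\tfrac32\delta|\le\tfrac14\delta.$$
Since $(k\delta^2)^2\le\delta$, this set lies in $\{\delta<d<2\delta\}$ for a small fixed $c_1$. Also $|\partial_sW|\lesssim(k\delta^2)^{-1}$, $|\nabla W|\lesssim\delta^{-1}$ and $|\nabla^2W|\lesssim\delta^{-2}$.

Let $e(\xi)=4h^{-2}\sum_i\sin^2(h\xi_i/2)$. Choose $\xi$ with the largest $s$-component in $\{e\le k^2\}\cap[-\pi/h,\pi/h]^n$. On this set $|h\xi_i|\le\pi/3$. Hence $e(\xi)=k^2$, and $\nabla e(\xi)$ points in the $s$-direction with length $c_g\asymp k$. Taylor's formula gives, for smooth $V$ with the support of $W$,
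$$e^{-\mathrm i\xi\cdot x}H(e^{\mathrm i\xi\cdot x}V)=-\mathrm ic_g\partial_sV+O(\|\nabla^2V\|_\infty).$$
The error is supported within distance $h$ of that support.

For $f=e^{\mathrm i\xi\cdot x}W$ we get $\|Hf\|\lesssim\beta\|f\|$. Cauchy–Schwarz then gives $\langle|A|^{-1}f,f\rangle\gtrsim\|f\|^2/\beta$. For $g_p=\mathrm i\ell c_g^{-1}S_pf$ we get
$$\|g_p\|\lesssim(\delta/k)\|f\|,\qquad \|Hg_p-\sigma_pf\|\lesssim\|f\|/(k\delta).$$
After normalizing $f$, (9) and (10) apply as before. ∎

### 2.3 Spectral analysis of a matching preconditioner

Now $a$ is Lipschitz and $0<\beta\le k^2$. Put
$$r(x)=\min\{k^{-1/2},d(x)+h\},\qquad\epsilon=1/(16\sqrt n).$$
Choose a maximal set of points $x_j\in\Omega_h$ with $|x_i-x_j|_\infty>\epsilon\min\{r_i,r_j\}$ for $i\ne j$, where $r_j=r(x_j)$. Write
$$B_j(\theta)=\{x\in h\mathbb Z^n:|x-x_j|_\infty\le\theta\epsilon r_j\},\qquad B_j=B_j(4).$$

By maximality, the $B_j(1)$ cover $\Omega_h$. Since $|r-r_j|\le r_j/4$ on $B_j$, separation of the centres gives bounded overlap. Moreover $B_j\subset\Omega_h$. Indeed, either $B_j=\{x_j\}$, or $h\le r_j/4$ and hence $d(x_j)\ge3r_j/4$.

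Take rescaled copies of a fixed nonnegative bump that equal $1$ on $B_j(1)$ and vanish outside $B_j(2)$. On $\Omega_h$, divide each by the square root of the sum of their squares. This gives cutoffs $\chi_j$ with $\sum_j\chi_j^2=1$ on $\Omega_h$. Their first and second difference quotients are $O(r_j^{-1})$ and $O(r_j^{-2})$.

Let $L_j$ be the Dirichlet finite difference matrix of $-\Delta$ on $B_j$. Following [9], let $\gamma_j$ be the geometric mean of the extreme values of $a$ on $B_j$. Our preconditioner is
$$Q_*=\sum_j\chi_jP_j^{-1}\chi_j,\qquad P_j=\sqrt{(\gamma_jL_j-k^2I)^2+\beta_j^2I},\qquad\beta_j=\beta+\frac k{r_j}+\frac1{r_j^2}. \tag{13}$$

The shifts $\beta_j$ are large near the boundary. The next two lemmas show that nearly resonant vectors have little mass there.

**Lemma 5.** *Let $E\in\mathbb R$, and let $w\in H^2(0,D)$ satisfy $w''+Ew=g$ and $w(0)=0$. For $0<\rho\le D$, with an absolute constant,*
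$$\|w\|^2_{(0,\rho)}\lesssim\frac\rho D\|w\|_{(0,D)}^2+\rho^3D\|g\|^2_{(0,D)}.$$

*Proof.* Let $\xi^2=E$ with $\operatorname{Im}\xi\ge0$, and let $\varphi(x)=\sin(\xi x)/\xi$, with $\varphi(x)=x$ if $E=0$. Put $m(x)=\min\{x,E^{-1/2}\}$ if $E>0$, and $m(x)=x$ otherwise. The particular solution
$$w_1(x)=-\int_0^D\varphi(\min\{x,x'\})\,e^{\mathrm i\xi\max\{x,x'\}}g(x')\,dx'$$
satisfies $|w_1(x)|\le m(x)\sqrt D\|g\|$, and $w-w_1$ is a multiple of $\varphi$.

The ratio $R=\|\varphi\|_{(0,\rho)}/\|\varphi\|_{(0,D)}$ satisfies
$$R^2\lesssim\frac{\rho\,m(\rho)^2}{D\,m(D)^2}\le\frac\rho D.$$
For $E>0$ this follows from $\|\varphi\|^2_{(0,x)}\asymp x\,m(x)^2$. For $E\le0$ it follows because $\varphi(x)/x$ is nondecreasing. Finally,
$$\|w\|_{(0,\rho)}\le R\|w\|_{(0,D)}+R\|w_1\|_{(0,D)}+\|w_1\|_{(0,\rho)},$$
and the last two terms are $O(\rho^{3/2}D^{1/2}\|g\|)$. ∎

**Lemma 6.** *For small $h$, all $k^{4/3}\le\mu\le2k^2$ and all $\rho\ge1/k$, every grid function with $\|Hu\|\le\mu\|u\|$ satisfies*
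$$\|u\|^2_{\{d<\rho\}}\lesssim(\rho\sqrt\mu)^{3/2}\|u\|^2.$$

*Proof.* We first prove the continuous version. Let $u\in H_0^1(\Omega)$ have $\|u\|=1$ and $\|\nabla\cdot(a\nabla u)+k^2u\|\le\mu$. The energy identity and elliptic regularity give $\|u\|_{H^1}\lesssim k$ and $\|u\|_{H^2}\lesssim k^2$.

We may assume $\theta:=\rho\sqrt\mu<1$. Put $D=(\mu\theta)^{-1/2}$, so that $\rho\le D\le k^{-1/2}$. In the collar $\partial\Omega\times(0,D)$, divide the equation by $a$, and freeze $a$ and the metric at $d=0$. This gives
$$\partial_d^2u+\big(\Delta_{\partial\Omega}+k^2/a|_{\partial\Omega}\big)u=g,\qquad\|g\|\lesssim\mu+k^2D.$$
The operator in parentheses is self-adjoint and independent of $d$. Expand in its eigenfunctions and apply Lemma 5 to each coefficient:
$$\|u\|^2_{\{d<\rho\}}\lesssim\frac\rho D+\rho^3D\mu^2+\rho^3D^3k^4=\theta^{3/2}+\theta^{5/2}+\theta^{3/2}\frac{k^4}{\mu^3}\le3\theta^{3/2}.$$
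Let $C$ be the constant obtained in the continuous estimate.

Suppose that, for fixed $k$, the discrete estimate with constant $2C$ fails along a sequence $h\to0$, with unit vectors $u_h$ and parameters $\mu_h,\rho_h$. The parameters stay in a compact set, and $\|\nabla_hu_h\|$ is bounded.

By the Kolmogorov–Riesz theorem, a subsequence of the piecewise constant extensions converges in $L^2(\mathbb R^n)$ to some $u\in H^1(\mathbb R^n)$. We may also assume that $\nabla_hu_h\rightharpoonup\nabla u$ and $(\mu_h,\rho_h)\to(\mu,\rho)$. The limit vanishes outside $\Omega$, so $u\in H_0^1(\Omega)$. Testing with $C_c^\infty(\Omega)$ gives $\|\nabla\cdot(a\nabla u)+k^2u\|\le\mu$. But $\|u\|=1$ and $\|u\|^2_{\{d<\rho\}}\ge2C(\rho\sqrt\mu)^{3/2}$, a contradiction. ∎

We also need the standard discrete Caccioppoli inequality. For real $\zeta$, let primes denote values at the other end of a grid edge. Then
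$$|\zeta'u'-\zeta u|^2=\operatorname{Re}\big[(u'-u)\overline{(\zeta'^2u'-\zeta^2u)}\big]+(\zeta'-\zeta)^2\operatorname{Re}(u\bar u').$$
Multiply by $a$ and sum over the edges. If $0\le\zeta\le1$, $|\nabla_h\zeta|\lesssim1/\rho$, and $U$ contains the support of $\zeta$ and its neighbours, this gives
$$\|\nabla_h(\zeta u)\|^2\lesssim\|Hu\|_U\|u\|_U+(k^2+\rho^{-2})\|u\|_U^2. \tag{14}$$

**Lemma 7.** *For every $w$ on $B_j$ and every $u$ on $\Omega_h$,*
$$\|A\chi_jw\|\lesssim\|P_jw\|,\qquad\|P_j\chi_ju\|\lesssim\|Hu\|_{B_j}+\beta_j\|u\|_{B_j}.$$

*Proof.* If $\epsilon r_j<4h$, then $\|A\|+\|P_j\|\lesssim h^{-2}\lesssim\beta_j$ and $P_j\succeq\beta_jI$, which gives both estimates. Assume now that $\epsilon r_j\ge4h$, and put $H_j=\gamma_jL_j-k^2I$. Note that $\|P_jv\|\asymp\|H_jv\|+\beta_j\|v\|$.

For $v$ supported in $B_j(2)$, the Lipschitz bound on $a$ gives
$$\|(H-H_j)v\|\lesssim r_j\|L_jv\|+\|\nabla_hv\|\lesssim r_j\|H_jv\|+\beta_j\|v\|.$$
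Here we used $\|\nabla_hv\|\le r_j\|L_jv\|+r_j^{-1}\|v\|$ and $k^2r_j\le k/r_j$. Since $r_j\le k_0^{-1/2}$ is small, the first term can be absorbed, and
$$\|P_jv\|\asymp\|Hv\|+\beta_j\|v\|. \tag{15}$$

Take $\zeta$ equal to $1$ on $B_j(5/2)$ and supported in $B_j(3)$. The product rule and (14) with $\rho=r_j$ yield
$$\|H\chi_ju\|\lesssim\|Hu\|_{B_j}+r_j^{-1}\|\nabla_h(\zeta u)\|+r_j^{-2}\|u\|_{B_j}\lesssim\|Hu\|_{B_j}+\beta_j\|u\|_{B_j}.$$
With (15), this proves the second estimate. The same calculation with $\gamma_j$ in place of $a$ gives $\|P_j\chi_jw\|\lesssim\|P_jw\|$. With (15) and $\beta\le\beta_j$, this proves the first. ∎

**Theorem 3.** *Let $a$ be Lipschitz and $0<\beta\le k^2$. For small $h$, the spectrum of $Q_*|A|$ lies in $[c/\Gamma,C]$, where $c,C>0$ depend only on $\Omega$ and $a$. In particular, $\kappa(Q_*)\le\kappa_{\rm abs}(Q_*)\lesssim\Gamma$.*

*Proof.* **Largest eigenvalue.** Bounded overlap and Lemma 7 give
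$$\|AQ_*u\|^2\lesssim\sum_j\|A\chi_jP_j^{-1}\chi_ju\|^2\lesssim\sum_j\|\chi_ju\|^2=\|u\|^2.$$
Hence $\lambda_{\max}(Q_*|A|)\le\||A|Q_*\|\lesssim1$.

**Smallest eigenvalue.** Put $\mathcal N(u)=\sum_j\langle P_j\chi_ju,\chi_ju\rangle$. By Cauchy–Schwarz,
$$|\langle u,g\rangle|^2=\Big|\sum_j\langle\chi_ju,\chi_jg\rangle\Big|^2\le\mathcal N(u)\langle Q_*g,g\rangle.$$
Taking $g=Q_*^{-1}u$ gives $\langle Q_*^{-1}u,u\rangle\le\mathcal N(u)$. It therefore suffices to prove
$$\mathcal N(u)\lesssim\Gamma\langle|A|u,u\rangle. \tag{16}$$

We have $P_j\preceq C(L_j+(k^2+r_j^{-2})I)$. The product rule and Lemma 2 give, for every $u$,
$$\mathcal N(u)\lesssim\|\nabla_hu\|^2+k^2\|u\|^2+\|u/r\|^2\lesssim\langle(K+k^2I)u,u\rangle. \tag{17}$$

Near resonance we need a better bound. Let $\|u\|=1$ and $\|Hu\|\le\mu$, where $\delta^{-2}\le\mu\le2k^2$. Lemma 7 gives
$$\mathcal N(u)\lesssim\mu+\beta+k^{3/2}+\Big\langle\Big(\frac k{d+h}+\frac1{(d+h)^2}\Big)u,u\Big\rangle.$$
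The first three terms are $O(k\sqrt\mu)$. By Lemma 6, the region $d\ge1/k$ contributes at most
$$C\sum_{\rho=2^l/k,\ l\ge1}\frac k\rho\min\{1,(\rho\sqrt\mu)^{3/2}\}\lesssim k\sqrt\mu.$$
On $d<1/k$ the weight is $O((d+h)^{-2})$. Take $\zeta=1$ there and $\zeta=0$ for $d\ge2/k$. Lemma 2, (14) and Lemma 6 bound this contribution by
$$C\|\nabla_h(\zeta u)\|^2\lesssim\mu+k^2\|u\|^2_{\{d<3/k\}}\lesssim\mu+k^2(\sqrt\mu/k)^{3/2}\lesssim k\sqrt\mu.$$
Thus, for this range of $\mu$,
$$\|Hu\|\le\mu\|u\|\quad\Longrightarrow\quad\mathcal N(u)\lesssim k\sqrt\mu\,\|u\|^2. \tag{18}$$

Let $\mu_l=2^l\delta^{-2}$ for $0\le l\le J$, where $k^2\le\mu_J<2k^2$. Split an arbitrary $u$ into spectral components of $|H|$. Let $u_0$ correspond to $[0,\mu_0]$, $u_l$ to $(\mu_{l-1},\mu_l]$, and $u_\infty$ to $(\mu_J,\infty)$.

On the first of these subspaces $|A|\succeq\beta I$, and on the $l$th $|A|\succeq\frac12\mu_lI$. Since $k\delta\le\Gamma$, (18) gives
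$$\mathcal N(u_l)\lesssim2^{-l/2}\,\Gamma\,\langle|A|u_l,u_l\rangle,\qquad0\le l\le J.$$
On the last subspace $K+k^2I\preceq3|A|$, so (17) gives $\mathcal N(u_\infty)\lesssim\langle|A|u_\infty,u_\infty\rangle$. As $\Gamma\ge1$, the triangle inequality for $\mathcal N^{1/2}$ and Cauchy–Schwarz yield (16). ∎

Lemma 1 and Theorems 1 and 3 combine as follows.

**Theorem 4.** *Under the assumptions of Theorem 3, MINRES with $Q_*$ reduces the $\mathcal P^{-1}$-norm of the residual by a factor $\varepsilon\in(0,1)$ within $O(\Gamma\log(2/\varepsilon))$ steps. If also $a\equiv1$ and $\beta\ge k$, then for small $h$*
$$\inf_{Q\text{ of the form (2)}}\kappa_{\rm abs}(Q)\asymp\max\Big\{\frac k{\sqrt\beta},\frac{k^{5/3}}\beta\Big\}.$$

### 2.4 Implementations

Applying $P_j^{-1}$ takes two sine transforms on $B_j$ and a diagonal scaling. Bounded overlap gives $\sum_j|B_j|=O(M)$. One MINRES step therefore costs $O(M\log M)$ operations and uses $O(M)$ storage. The boxes can be processed independently, and no matrix is factorized.

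## 3 Examples

Both examples follow from the analysis. No numerical experiments are reported.

**Example 1: a square and a disc.** Let $a\equiv1$, with $k$ large and $h$ small. The table shows $\kappa_{\rm abs}$. Its last row follows from $c\beta/k^2\le|t-k^2+\mathrm i\beta|/(t+k^2)\le\sqrt2$ for $t\ge0$.

| | $\beta=k^2$ | $\beta=k^{3/2}$ | $\beta=k^{4/3}$ | $\beta=k$ |
|---|---|---|---|---|
| Square, preconditioner of [9] | $1$ | $1$ | $1$ | $1$ |
| Disc, best box preconditioner | $\Theta(1)$ | $\Theta(k^{1/4})$ | $\Theta(k^{1/3})$ | $\Theta(k^{2/3})$ |
| Either domain, $(K+k^2I)^{-1}$ | $O(1)$ | $O(k^{1/2})$ | $O(k^{2/3})$ | $O(k)$ |

**Example 2: a triangle.** Let $\Omega=\{x_1>0,\ x_2>0,\ x_1+x_2<1\}$ and $a\equiv1$. Proposition 1 applies at the hypotenuse. Every box preconditioner with $Q_{\rm c}=0$ therefore has $\kappa_{\rm abs}\gtrsim k/\sqrt\beta$ for $k^{4/3}\le\beta\le k^2$, even at a fixed number of points per wavelength.

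When $1/h$ is an integer, however, $|A|^{-1}$ can be applied exactly by odd reflection across the hypotenuse and sine transforms on the unit square. So the requirement $B_j\subset\Omega_h$ cannot be dropped from Proposition 1.

## 4 Conclusions

On smooth domains and fine grids, with $a\equiv1$ and $k\le\beta\le k^2$, additive decomposition into inscribed boxes approximates the absolute value to order $\Gamma$ and no better. Mesh independence survives the passage from a rectangle to a smooth domain. Independence of the wavenumber survives only when $\beta$ is of order $k^2$. The preconditioner (13) attains the optimal order using sine transforms alone.

The lower bounds concern condition numbers and do not by themselves bound iteration counts from below. They do not cover multiplicative or non-SPD methods, mapped boxes, or boxes extending outside the domain. The threshold $h_0$ is not quantified, except in Proposition 1. It remains open whether the logarithm and the exceptional wavenumbers in Theorem 2 can be removed.

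## References

1. V. M. Babič and V. S. Buldyrev, *Short-Wavelength Diffraction Theory*, Springer, 1991.
2. P.-H. Cocquet and M. J. Gander, How large a shift is needed in the shifted Helmholtz preconditioner for its effective inversion by multigrid?, *SIAM J. Sci. Comput.* 39 (2017).
3. H. Elman, D. Silvester and A. Wathen, *Finite Elements and Fast Iterative Solvers*, 2nd ed., Oxford University Press, 2014.
4. Y. A. Erlangga, C. Vuik and C. W. Oosterlee, On a class of preconditioners for solving the Helmholtz equation, *Appl. Numer. Math.* 50 (2004).
5. J. Galkowski, E. A. Spence and P.-H. Tournier, Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation, arXiv:2610.11774.
6. M. J. Gander, I. G. Graham and E. A. Spence, Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning, *Numer. Math.* 131 (2015).
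7. I. G. Graham, E. A. Spence and E. Vainikko, Domain decomposition preconditioning for high-frequency Helmholtz problems with absorption, *Math. Comp.* 86 (2017).
8. I. G. Graham, E. A. Spence and J. Zou, Domain decomposition with local impedance conditions for the Helmholtz equation with absorption, *SIAM J. Numer. Anal.* 58 (2020).
9. X. Lin, C. Li and S. Hon, Absolute-value based preconditioner for complex-shifted Laplacian systems, arXiv:2408.00488.
10. H. F. Smith and C. D. Sogge, On the $L^p$ norm of spectral clusters for compact manifolds with boundary, *Acta Math.* 198 (2007).
11. C. C. Stolk, On the generalization of wavelet diagonal preconditioning to the Helmholtz equation, arXiv:1010.4764.
12. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
13. E. Vecharynski and A. V. Knyazev, Absolute value preconditioning for symmetric indefinite linear systems, *SIAM J. Sci. Comput.* 35 (2013); arXiv:1104.4530.
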